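# Random Features at Every Noise Level: Minimax Rates and Feature Thresholds for Operator-Valued Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen and Mücke showed that spectral regularization with operator-valued random features attains the squared error $n^{-2r/(2r+b)}$ under a source condition of order $r$ and a capacity condition of order $b$. This rate does not improve when the labels become more accurate. For $b>0$, we determine the minimax risk jointly in the sample size $n$, the number of features $M$ and the noise level $\sigma\in[0,1]$. Gradient descent attains it up to constants outside the window $1/2<r<1$, $n<M<n^{1+b(2r-1)}$. Inside the window, two further terms coupling $n$ and $M$ appear, and a new nonlinear estimator attains the minimax risk up to a factor $\log^3 n$. We deduce, at every noise level, how many features are necessary and sufficient to match the exact kernel. For noiseless labels this number ranges from $n$ to $n^2$.

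## 1 Introduction

Training data for operator learning often come from a numerical solver and contain little or no noise. Brugiapaglia, Franco and Nelsen (2026) ask for minimax rates in operator learning that track the noise level, as DeVore et al. (2025) obtained for Besov classes. We study this question for random feature approximation (RFA) under source and capacity conditions.

RFA replaces a kernel by an average of $M$ sampled terms (Rahimi and Recht, 2007). Rudi and Rosasco (2017) showed that ridge regression with $M\ll n$ can retain the rate of Caponnetto and De Vito (2007). Lanthaler and Nelsen (2023) treated vector-valued outputs and removed a logarithm at $r=1/2$, $b=1$. The main theorem of Nguyen and Mücke (2026a), cited below as [NM], covers general spectral filters, operator-valued kernels and all exponents with $2r+b>1$. Later work adds data-driven tuning (Nguyen and Mücke, 2026b), and embedding conditions and heavy tails (Wang, 2026). All these rates concern a fixed noise level.

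**Contribution.** We extend the theorem of [NM] to all noise levels and prove lower bounds for every method that accesses the kernel through sampled features. The resulting minimax risk is not the sum of a kernel regression error and a feature approximation error. When the labels are accurate, the two sampling procedures interact. This interaction forces overparameterization (Table 1) and produces a regime in which we improve polynomially on our spectral bound by a different algorithm.

**Table 1.** Squared errors and feature counts. The counts of [NM] are sufficient and carry an extra factor $p\log n$, where $p$ is the number of summands in the kernel. Ours are necessary and sufficient up to constants.

| | $r\le\frac12$ | $\frac12\le r\le1$ | $1<r\le\frac32$ | $r\ge\frac32$ |
|---|---|---|---|---|
| Error, [NM] and $\sigma=1$ | $n^{-\frac{2r}{2r+b}}$ | $n^{-\frac{2r}{2r+b}}$ | $n^{-\frac{2r}{2r+b}}$ | $n^{-\frac{2r}{2r+b}}$ |
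| Features, [NM] | $n^{\frac1{2r+b}}$ | $n^{\frac{1+b(2r-1)}{2r+b}}$ | $n^{\frac{2r}{2r+b}}$ | $n^{\frac{2r}{2r+b}}$ |
| Features, $\sigma=1$ | $n^{\frac1{2r+b}}$ | $n^{\frac{1+b(2r-1)}{2r+b}}$ | $n^{\frac{2r+b-1}{2r+b}}$ | $n^{\frac{2r+b-1}{2r+b}}$ |
| Error, $\sigma=0$ | $n^{-2r}$ | $n^{-2r}$ | $n^{-2r+b(2r-2)}$ | $n^{-3+b}$ |
| Features, $\sigma=0$ | $n$ | $n^{1+b(2r-1)}$ | $n^{2-(3-2r)(1-b)}$ | $n^2$ |

Section 2 describes the model, Section 3 states and discusses the results, and Section 4 concludes. Appendix A gives details of the estimators, and Appendix B contains the proofs.

**Notation.** We write $A_\lambda=A+\lambda I$ and $h\otimes h=\langle\cdot,h\rangle h$. Functions carry the $L^2$ norm of the input law, and $\|\cdot\|_\infty$ is the essential supremum. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on the parameters $r,b,R,Q,c_b$ below and on the filter.

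## 2 Mathematical Framework

Let $\mathcal U$ be an infinite standard Borel space and $\mathcal V\ne\{0\}$ a separable Hilbert space. We observe i.i.d. pairs $(u_j,v_j)_{j\le n}$ in $\mathcal U\times\mathcal V$ with law $\rho$. The target is $G(u)=\mathbb E[v\mid u]$ and the noise is $\varepsilon=v-G(u)$.

### 2.1 Motivation: Neural Operators Trained on Accurate Data

As explained in [NM], linearizing a shallow neural operator at initialization gives a random feature model. Each neuron contributes $p$ features, and $M$ is the width. We ask how accurate this model can be when the noise is small, and what width that accuracy requires.

### 2.2 Kernels, Random Features, and Regularization

**Assumption 2.1 (Kernel).** For a probability space $(\Omega,\pi)$ and measurable maps $\varphi_i:\mathcal U\times\Omega\to\mathcal V$,
$$K(u,u')=\sum_{i=1}^p\int\langle\cdot,\varphi_i(u',\omega)\rangle\,\varphi_i(u,\omega)\,d\pi(\omega),\qquad \sum_{i=1}^p\|\varphi_i(u,\omega)\|^2\le1 .$$

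The bound $\kappa^2$ of [NM] is normalized to one here. On $L^2$, put $\xi_\omega=\sum_i\varphi_i(\cdot,\omega)\otimes\varphi_i(\cdot,\omega)$. The integral operator of $K$ is $L=\mathbb E\xi_\omega$.

**Random features.** Draw $\omega_1,\dots,\omega_M$ from $\pi$, independently of each other and of the data. For $\theta\in\mathbb R^{pM}$ let
$$(S\theta)(u)=X_u\theta=M^{-1/2}\sum_{m,i}\theta_{m,i}\,\varphi_i(u,\omega_m).$$
With $X_j=X_{u_j}$, define
$$\tilde L=SS^*=\frac1M\sum_m\xi_{\omega_m},\qquad \Sigma=S^*S,\qquad \hat\Sigma=\frac1n\sum_jX_j^*X_j .$$

**Regularization.** A *filter of qualification* $\nu$ is a family of functions $\phi_\lambda$ on $[0,1]$, $0<\lambda\le1$, with residuals $r_\lambda(t)=1-t\phi_\lambda(t)$, such that
$$(t+\lambda)|\phi_\lambda(t)|\lesssim1,\qquad (t+\lambda)^q|r_\lambda(t)|\lesssim\lambda^q\quad(0\le q\le\nu).\tag{2.1}$$
This is the class used in [NM]. The estimator is
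$$\hat F_\lambda=S\hat\theta,\qquad \hat\theta=\phi_\lambda(\hat\Sigma)\,\frac1n\sum_jX_j^*v_j .$$

Fix $\varkappa\ge2$. Call $\zeta\in\mathbb C$ *admissible for* $\lambda$ if $\lambda/\varkappa\le|\zeta|\le\varkappa$ and $t+|\zeta|\le\varkappa|t+\zeta|$ for $t\in[0,5/4]$. A filter is of *resolvent type* if, for some $\varkappa$,
$$\phi_\lambda(t)=\int\frac{dm_\lambda(\zeta)}{t+\zeta},\qquad\int|\zeta|\,d|m_\lambda|\le\varkappa\lambda,\tag{2.2}$$
where $m_\lambda$ is a complex measure on the admissible points. Ridge regression, iterated ridge regression and gradient descent are of this type (Appendix A.1).

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Data Distribution).** We have $\|G\|_\infty\le Q$, and for some $\sigma\in[0,1]$, $\mathbb E[\|\varepsilon\|^l\mid u]\le\frac12 l!\,\sigma^l$ for all integers $l\ge2$.

After rescaling the outputs, the moment assumption of [NM] gives this condition with $\sigma=1$.

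**Assumption 3.2 (Source Condition).** $G=L^rH$ with $r>0$ and $\|H\|\le R$.

**Assumption 3.3 (Effective Dimension).** $\mathcal N(\lambda):=\operatorname{tr}(LL_\lambda^{-1})\le c_b\lambda^{-b}$ for all $\lambda>0$, where $b\in[0,1]$ and $2r+b>1$.

These assumptions and Assumption 2.1 are in force throughout. Define
$$a(q)=\begin{cases}2q-1,&q\le\frac12,\\(2q-1)(1-b),&\frac12\le q\le1,\\1-b,&q\ge1,\end{cases}\qquad \alpha=a(r),\quad\beta=1+a(r-\tfrac12),\quad s=2r-1.$$
Then $\alpha\le\beta\le s$ and $\beta+b>0$. Put
$$\mathcal E(\lambda)=\lambda^{2r}+\frac{\lambda^\alpha}M+\frac{\lambda^\beta}n+V(\lambda),\qquad V(\lambda)=\frac{\sigma^2\lambda^{-b}}n .$$
The four terms come from regularization, feature sampling, input sampling and noise.

**Theorem 3.4.** *Let the filter have qualification $\nu\ge r$.*

*(i) There is a constant $C_0$ with the following property. Let $\delta\in(0,1)$, $\ell=\log(2n/\delta)$ and $C_0\ell/(n\wedge M)\le\lambda\le1$. With probability at least $1-\delta$,*
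$$\|\hat F_\lambda-G\|^2\lesssim\lambda^{2r}+\ell\Big(\frac{\lambda^\alpha}M+\frac{\lambda^\beta}n\Big)+V(\lambda)\log\frac2\delta .$$

*(ii) If the filter is of resolvent type and $1/(n\wedge M)\le\lambda\le1$, then $\mathbb E\|\hat F_\lambda-G\|^2\lesssim\mathcal E(\lambda)$.*

Now define the minimax risk
$$\mathfrak R(n,M,\sigma)=\inf_{\hat F}\ \sup_{(\varphi,\pi,\rho)}\mathbb E\|\hat F-G\|^2 .$$
The supremum runs over all problems satisfying the assumptions with given $r,b,\sigma$ and $R,Q,c_b>0$. The estimator may be any measurable function of the data and the sampled functions $\varphi_i(\cdot,\omega_m)$. It need not take values in their span. We call the parameter range
$$\tfrac12<r<1,\qquad n<M<n^{1+bs}$$
the *window*. The following is our main result.

**Theorem 3.5.** *Let $b>0$, $n,M\ge1$ and $\sigma\in[0,1]$.*

*(i) Outside the window,*
$$\mathfrak R(n,M,\sigma)\asymp\mathcal E_{\min}:=\min_{1/(n\wedge M)\le\lambda\le1}\mathcal E(\lambda).$$

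*(ii) Inside the window, $\mathcal W\lesssim\mathfrak R(n,M,\sigma)\lesssim\mathcal W\log^3(2n)$, where*
$$\mathcal W=\min_{1/M\le\lambda\le1}\Big\{\lambda^{2r}+\frac{\lambda^\alpha}M+V(\lambda)\Big\}+\frac{M^{-s/(1+bs)}}{n}+\frac{n^{-(1-b)\min\{1,\,s/b\}}}{M}.\tag{3.1}$$
*The estimator of Appendix A.2 attains the upper bound.*

To obtain the number of features needed to match the exact kernel, set
$$\lambda_*=\max\Big\{\frac1n,\ \min\Big\{\Big(\frac{\sigma^2}n\Big)^{\frac1{2r+b}},\ \sigma^{\frac2{\beta+b}}\Big\}\Big\},\qquad\mathcal R_*=\max\Big\{\lambda_*^{2r},\frac{\lambda_*^\beta}n\Big\},\qquad M_*=\frac{\lambda_*^\alpha}{\mathcal R_*}.$$

**Corollary 3.6.** *Let $b>0$.*

*(a) If $M\ge M_*$, every filter of resolvent type with $\nu\ge r$ satisfies $\mathbb E\|\hat F_{\lambda_*}-G\|^2\lesssim\mathcal R_*$.*

*(b) Every estimator has worst-case risk $\gtrsim\mathcal R_*$, even if it knows $K$.*

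*(c) There is $c=c(r,b)>0$ such that $\mathfrak R(n,M,\sigma)\gtrsim(M_*/M)^{c}\,\mathcal R_*$ whenever $M\le M_*$.*

### 3.2 Discussion

**Discussion of the theorems.** Take $\sigma=1$, $\lambda=n^{-1/(2r+b)}$ and $M\ge C_0\ell\lambda^{\alpha-2r}$. For large $n$, Theorem 3.4(i) gives the squared error $n^{-2r/(2r+b)}\log(2/\delta)$. This is the rate of [NM], without the explicit factor $p$ in the feature count and with qualification $r$ in place of $r\vee1$. For $r>1$ and $b<1$ it needs polynomially fewer features. At $\sigma=0$ the rate itself improves polynomially.

Each of the last two terms in (3.1) can determine the risk, as these noiseless examples show.

| $r$ | $b$ | $M$ | $\mathcal E_{\min}$ | $\mathcal W$ | Dominant term of (3.1) |
|---|---|---|---|---|---|
| $3/4$ | $1/2$ | $n^{6/5}$ | $n^{-1.45}$ | $n^{-1.48}$ | second |
| $7/8$ | $3/4$ | $n^{7/5}$ | $n^{-1.5875}$ | $n^{-1.65}$ | third |

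The gain uses the fact that the Monte Carlo error of the features is small pointwise. Our estimator exploits this by ignoring residuals below a threshold, at many thresholds simultaneously.

**Comparison with prior work.** Defilippis, Loureiro and Misiakiewicz (2024) derive sharp noisy and noiseless scaling laws for random feature ridge regression under a concentration hypothesis on the eigenfunctions. Their formulas contain the term $\lambda^{1-b}/M$. We assume only boundedness, and our lower bounds apply to all estimators.

For exact kernels, faster noiseless rates appear in Jun, Cutkosky and Orabona (2019) for $r\le1/2$, in Berthier, Bach and Gaillard (2020) under regularity of the feature vectors, and in Cui et al. (2021) for Gaussian designs. To our knowledge, the joint characterization in Theorem 3.5 and the low-noise feature thresholds are new.

**Neural operators.** The upper bounds apply to the linearized model of Section 2.1 whenever the assumptions hold. We do not bound the distance between a trained network and its linearization. The lower bounds are worst-case statements, so a particular architecture may need fewer features.

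## 4 Conclusion

Accurate labels permit faster learning with random features, at the price of up to $n^2$ features. We determined the feature threshold up to constants at every noise level, and the full minimax risk up to a factor $\log^3n$ that occurs only in the window. We leave open whether that factor can be removed, and whether spectral methods with $\lambda<1/n$ can improve on $\mathcal E_{\min}$ in the window. Our tuning also uses the class parameters and $\sigma$.

## Appendix A. Additional Material

### A.1 Filters of Resolvent Type

Iterated ridge regression has the filter
$$\psi_k(t)=\sum_{i=1}^k\frac{\lambda^{i-1}}{(t+\lambda)^i}\le\frac k{t+\lambda},\qquad 1-t\psi_k(t)=\Big(\frac\lambda{t+\lambda}\Big)^k .$$
Cauchy's formula for the derivatives of $\zeta\mapsto(t+\zeta)^{-1}$ on the circle $|\zeta-\lambda|=\lambda/2$ gives (2.2).

Gradient descent with unit step and $\lceil1/\lambda\rceil$ iterations has $r_\lambda(z)=(1-z)^{\lceil1/\lambda\rceil}$ and arbitrary qualification. We use a contour, as do Li et al. (2024). Integrating over the boundary of $\{|z|\le\lambda\}\cup\{|z|\le\frac43,\ |\arg z|\le\frac\pi4\}$ gives
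$$\phi_\lambda(t)=\frac1{2\pi\mathrm i}\oint\frac{r_\lambda(z)}{z(t-z)}\,dz .$$
The points $\zeta=-z$ are admissible for $\varkappa\ge32$. On the small disc, $|r_\lambda|\le e^2$. On the sector, $|1-z|^2\le1-(\sqrt2-\frac43)|z|$, so $|r_\lambda(z)|\le e^{-c|z|/\lambda}$. Hence $\oint|r_\lambda(z)||dz|\lesssim\lambda$, which proves (2.2).

### A.2 The Multiscale Estimator

Suppose that $b>0$ and that we are in the window. Let $\bar\lambda$ attain the minimum in (3.1). If $\bar\lambda\ge1/n$, use ridge regression with parameter $\bar\lambda$. Otherwise proceed as follows.

**Pilot.** Use $\lceil n/2\rceil$ observations to compute the ridge coefficient $\theta_0$ with parameter $\mu_0=M^{-1/(1+bs)}\in(1/n,1)$. Number the remaining observations $1,\dots,n'$.

**Scales.** Let $t_{\min}=\max\{\sigma^2,M^{-1-\alpha},M^{-1}n^{-\alpha/b}\}$, and let $i_*$ be the largest integer with $4^{-i_*}\ge t_{\min}$. For a large constant $C_1\ge Q$, put $a_i=C_12^{-i}\log(2n)$. For $0\le i\le i_*$ set
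$$\tau_i=\min\{1,(4^{-i}M)^{1/s}\},\qquad\lambda_i=\max\{\tau_i/n,\,1/M\},$$
and let $\lambda_{i_*+1}=\bar\lambda$. All $\lambda_i$ lie in $[1/M,1/n]$.

**Learners.** Learner $i\in\{0,\dots,i_*+1\}$ starts from $(\theta,A)=(\theta_0,n\lambda_iI)$ and passes once through the $n'$ observations. An update at step $j$ consists of
$$A\leftarrow A+X_j^*X_j,\qquad\text{then}\qquad\theta\leftarrow\theta+A^{-1}X_j^*(v_j-X_j\theta).$$
Learner $i\le i_*$ updates exactly when $\|v_j-X_j\theta\|>a_i/2$. The last learner always updates. Updating only after mistakes is borrowed from the second-order perceptron (Cesa-Bianchi, Conconi and Gentile, 2005).

**Aggregation.** Let $y_i$ be the prediction of learner $i$ at $u$ just before step $j$. Put $z_{-1}=0$, and let $z_i$ be the projection of $y_i$ onto the ball with centre $z_{i-1}$ and radius $a_{i-1}$. Set $F_j(u)=z_{i_*+1}$ and return $\hat F=\frac1{n'}\sum_jF_j$.

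## Appendix B. Proofs

### B.1 Proof Organization and Error Decomposition

Sections B.2–B.4 prove Theorem 3.4. Sections B.5–B.7 prove Theorem 3.5 and Corollary 3.6. Auxiliary inequalities are collected in Sections B.8 and B.9.

We repeatedly use $S^*f(\tilde L)=f(\Sigma)S^*$ and
$$\|S\theta\|_\infty\le\|\theta\|,\quad\|(\xi_\omega h)(u)\|^2\le\langle h,\xi_\omega h\rangle,\quad\|L^{1/2}h\|_\infty\le\|h\|,\quad\mathbb E\operatorname{tr}(\Sigma\Sigma_\mu^{-1})\le\mathcal N(\mu).\tag{B.1}$$
The first two are Cauchy–Schwarz. Averaging the second gives $\|Lh\|_\infty\le\|L^{1/2}h\|$, and the third follows by density. The last follows from operator concavity of $t/(t+\mu)$, applied to $\tilde L$.

For Theorem 3.4(i), let $k=\lceil r\rceil$, $\theta_*=S^*\psi_k(\tilde L)G$ and $e=G-S\theta_*=(\lambda\tilde L_\lambda^{-1})^kG$. Then
$$\hat F_\lambda-G=S(\hat\theta-\theta_*)-e .$$

### B.2 Bounding the Approximation Error

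**Proposition B.1.** *In the setting of Theorem 3.4(i), put $\mathcal A=\lambda^{2r}+\ell\lambda^\alpha/M$. With probability at least $1-\delta/2$,*
$$\operatorname{tr}(\Sigma\Sigma_\lambda^{-1})\lesssim\lambda^{-b},\qquad\|e\|^2+\frac1n\sum_j\|e(u_j)\|^2\lesssim\mathcal A,\qquad\theta_*=\Sigma_\lambda^{r-1/2}g_0+g_1,$$
*where $\|g_0\|\lesssim1$, $\lambda\|g_1\|^2\lesssim\mathcal A$, and $g_1=0$ if $r\le1/2$.*

*Proof.* Work on the event of Lemma B.8 for the operators $\xi_{\omega_m}$. It gives the trace bound. Write $G=L_\lambda^rH'$ with $\|H'\|\le R$. Then
$$G=\tilde L_\lambda^rH_0+\tilde L_\lambda^{1/2}H_1,\qquad\|H_0\|\lesssim1,\quad\lambda\|H_1\|^2\lesssim\mathcal A .$$
For $r\le1/2$ this holds with $H_1=0$, by the Löwner–Heinz inequality. For $r>1/2$, take $H_0=H'$ and $H_1=\tilde L_\lambda^{-1/2}(L_\lambda^r-\tilde L_\lambda^r)H'$, and use (B.11).

It follows that $\|e\|\le\lambda^r\|H_0\|+\lambda^{1/2}\|H_1\|$. The representation of $\theta_*$ holds with $g_i=S^*\psi_k(\tilde L)\tilde L_\lambda^{1/2}H_i$, and $\|g_i\|\le k\|H_i\|$.

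Next we show that, outside a further event of probability $\delta/8$,
$$\max_j\|e(u_j)\|^2\le C\mathcal A/\lambda.\tag{B.2}$$
For $r\le1/2$, simply $\|e\|_\infty\le Q+\|\theta_*\|\lesssim\lambda^{r-1/2}$. For $r>1/2$, telescoping the resolvent identity gives
$$e=(\lambda L_\lambda^{-1})^kG+\sum_{i=1}^k\big(\Delta_i-\tilde L\psi_i(\tilde L)\Delta_i\big),\qquad\Delta_i=(L-\tilde L)h_i,\quad h_i=L_\lambda^{-1}(\lambda L_\lambda^{-1})^{k-i}G.$$
By (B.1), the first term has supremum at most $R\lambda^{r-1/2}$. Since $\|L_\lambda^{1-r\wedge1}h_i\|\le R$, (B.1) and (B.11) give
$$\|\tilde L\psi_i(\tilde L)\Delta_i\|_\infty^2\le k^2\|\tilde L_\lambda^{-1/2}\Delta_i\|^2\lesssim\ell\lambda^{\alpha-1}/M .$$
For fixed $u$, the vectors $(\xi_\omega h_i)(u)$ are bounded by $\|h_i\|\le R\lambda^{-1/2}$ and have second moment at most $\langle h_i,Lh_i\rangle\le R^2$. Apply (C1) conditionally on the inputs, with a union bound over $i$ and $j$. This gives $\|\Delta_i(u_j)\|^2\lesssim\ell/M\le\ell\lambda^{\alpha-1}/M$ and proves (B.2).

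Finally, apply (C1) conditionally on the features to $\min\{\|e(u_j)\|^2,C\mathcal A/\lambda\}$. These variables have mean $\lesssim\mathcal A$. Since $n\lambda\ge C_0\ell$, their average is $\lesssim\mathcal A$ with probability at least $1-\delta/8$. ∎

### B.3 Bounding the Estimation Error

*Proof of Theorem 3.4(i).* Condition on features that satisfy the trace bound, and apply Lemma B.8 to the operators $X_j^*X_j$. Also apply (C1) to $\Sigma_\lambda^{-1/2}X_j^*\varepsilon_j$, with $v^2\lesssim\sigma^2\lambda^{-b}$ and $B=\sigma\lambda^{-1/2}$. With probability at least $1-\delta/4$,
$$\Big\|\Sigma_\lambda^{-1/2}\frac1n\sum_jX_j^*\varepsilon_j\Big\|^2\lesssim V(\lambda)\log\frac2\delta .$$
On these events $\|S(\hat\theta-\theta_*)\|^2\le2\|\hat\Sigma_\lambda^{1/2}(\hat\theta-\theta_*)\|^2$, and
$$\hat\theta-\theta_*=\phi_\lambda(\hat\Sigma)\frac1n\sum_jX_j^*(\varepsilon_j+e(u_j))-r_\lambda(\hat\Sigma)\theta_* .$$
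Deterministically, $\|\hat\Sigma_\lambda^{-1/2}\frac1n\sum_jX_j^*e(u_j)\|^2\le\frac1n\sum_j\|e(u_j)\|^2$. By (2.1), the first term therefore contributes $\lesssim\mathcal A+V(\lambda)\log(2/\delta)$ to the squared error.

In the second term, $g_1$ contributes $\lesssim\lambda\|g_1\|^2\lesssim\mathcal A$. It remains to treat $g_0$.

*Case $r\le1$.* Löwner–Heinz gives $\|\hat\Sigma_\lambda^{1/2-r}\Sigma_\lambda^{r-1/2}\|\le\sqrt2$. By (2.1) with $q=r$, the contribution is $\lesssim\lambda^{2r}$.

*Case $r>1$.* Inequality (B.11) with $q=r-1/2$ gives
$$\Sigma_\lambda^{r-1/2}g_0=\hat\Sigma_\lambda^{r-1/2}g_0+\hat\Sigma_\lambda^{1/2}g',\qquad\|g'\|^2\lesssim\ell\lambda^{\beta-2}/n .$$
By (2.1) with $q=r$ and $q=1$, the contribution is $\lesssim\lambda^{2r}+\ell\lambda^\beta/n$.

Adding the bound on $\|e\|^2$ completes the proof. ∎

### B.4 Removing the Logarithms

We complexify all spaces. Let $\zeta$ be admissible for some $\lambda\ge1/(n\wedge M)$, and put $\mu=|\zeta|$. Define
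$$\hat\theta_\zeta=(\hat\Sigma+\zeta)^{-1}\frac1n\sum_jX_j^*v_j,\qquad\theta_\zeta=(\Sigma+\zeta)^{-1}S^*G,\qquad h_\zeta=(L+\zeta)^{-1}G .$$
Then $G-S\theta_\zeta=e_0+e_1$, where $e_0=\zeta h_\zeta$ and $e_1=\zeta(\tilde L+\zeta)^{-1}(L-\tilde L)h_\zeta$.

**Proposition B.2.** *We have*
$$\mathbb E\|e_1\|^2\lesssim\mu\,\mathbb E\|\tilde L_\mu^{-1/2}(L-\tilde L)h_\zeta\|^2\lesssim\frac{\mu^\alpha}M,\qquad\mathbb E\|\Sigma_\mu^{1/2}(\hat\theta_\zeta-\theta_\zeta)\|^2\lesssim\frac{\mu^\alpha}M+\frac{\mu^\beta}n+V(\mu).$$

*Proof.* The first claim is Lemma B.7, with $x=1$ if $r\le1/2$ and $x=2-2(r\wedge1)$ otherwise. For the second, write
$$\hat\theta_\zeta-\theta_\zeta=(\hat\Sigma+\zeta)^{-1}\frac1n\sum_j\big[X_j^*(\varepsilon_j+e_0(u_j)+e_1(u_j))-\zeta\theta_\zeta\big].$$
Given the features, the summands are centred. Let $\Lambda(u)=\|\Sigma_\mu^{-1/2}X_u^*\|_{HS}^2$, so that $\Lambda\le1/\mu$ and $\mathbb E\Lambda\lesssim\mu^{-b}$. Lemma B.6 bounds the quantity of interest by a constant times
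$$\tfrac1n\,\mathbb E\big[\Lambda(u)\big(\sigma^2+\|e_0(u)\|^2+\|e_1(u)\|^2\big)\big].$$
The noise contributes $\lesssim V(\mu)$. Since $n\mu\gtrsim1$, the term $e_1$ contributes $\lesssim\mu^\alpha/M$.

If $r\le1$, then $\mathbb E[\Lambda\|e_0(u)\|^2]\le\|e_0\|^2/\mu\lesssim\mu^\beta$. If $r>1$, let $\bar r=r\wedge\frac32$ and $\tau=\mu^{1-b}$. Spectral calculus and (B.1) give
$$\|1_{\{L\le\tau\}}e_0\|\lesssim\mu\tau^{\bar r-1},\qquad\|1_{\{L>\tau\}}e_0\|_\infty\lesssim\mu\tau^{\bar r-3/2}.$$
Hence $\mathbb E[\Lambda\|e_0(u)\|^2]\lesssim\mu\tau^{2\bar r-2}+\mu^{2-b}\tau^{2\bar r-3}=2\mu^\beta$. ∎

*Proof of Theorem 3.4(ii).* By (2.2),
$$\hat F_\lambda-G=-r_\lambda(L)G+\int\big[S(\hat\theta_\zeta-\theta_\zeta)-e_1\big]\,dm_\lambda(\zeta).$$
The first term has norm $\lesssim\lambda^r$. The exponents $\alpha,\beta,-b$ lie in $[-1,2]$, and $|\zeta|\gtrsim\lambda$. By Proposition B.2, the integrand thus has root mean square $\lesssim(|\zeta|/\lambda)\mathcal E(\lambda)^{1/2}$. Minkowski's inequality and (2.2) finish the proof. ∎

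### B.5 Bounding the Error in the Window

**Proposition B.3.** *The estimator of Appendix A.2 satisfies $\mathbb E\|\hat F-G\|^2\lesssim\mathcal W\log^3(2n)$.*

*Proof.* If $\bar\lambda\ge1/n$, then $\mathcal E(\bar\lambda)\le2\mathcal W$ and Theorem 3.4(ii) applies. Assume $\bar\lambda<1/n$. Note that $M\le n^2$ and $M^{-2}\le M^{-2r}\le M^{-1-\alpha}\le\mathcal W$.

**Step 1: the pilot.** Put $h=(L+1/M)^{-1}G$, so that $\|h\|\le RM^{1-r}$. In the notation of Section B.4,
$$\theta_0-S^*h=(\theta_0-\theta_{\mu_0})+S^*\tilde L_{\mu_0}^{-1}(L-\tilde L)h_{\mu_0}+S^*(h_{\mu_0}-h).$$
By Proposition B.2, the first two terms have mean square $\lesssim\mathcal E(\mu_0)/\mu_0$. The third has mean square $\|L^{1/2}(h_{\mu_0}-h)\|^2\le R^2\mu_0^s$. Since $\mu_0^\alpha/M=\mu_0^{2r}$ and $\bar\lambda<1/n<\mu_0$,
$$\tfrac1n\,\mathbb E\|\theta_0-S^*h\|^2\lesssim\mu_0^s/n+V(\bar\lambda)\le\mathcal W.\tag{B.3}$$

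**Step 2: comparators.** Given $\lambda\in[1/M,1/n]$ and a deterministic splitting $h=h_1+h_2$, put
$$\Delta_l=(L-\tilde L)h_l,\qquad\vartheta=S^*h+S^*\tilde L_\lambda^{-1}\Delta_1,\qquad g=h/M+\lambda\tilde L_\lambda^{-1}\Delta_1 .$$
Then $G-S\vartheta=g+\Delta_2$. Moreover,
$$\|\lambda\tilde L_\lambda^{-1}\Delta_1\|^2+\lambda\|S^*\tilde L_\lambda^{-1}\Delta_1\|^2=\lambda\|\tilde L_\lambda^{-1/2}\Delta_1\|^2 .$$
Together with (B.3), this gives
$$\mathbb E\|g\|^2+\lambda\,\mathbb E\|\vartheta-\theta_0\|^2\lesssim\mathcal W+\lambda\,\mathbb E\|\tilde L_\lambda^{-1/2}\Delta_1\|^2.\tag{B.4}$$

**Step 3: one learner.** Consider a learner with parameter $\lambda$ and state $(\theta,A)$ before step $j$. Put $q_j=v_j-X_j\theta$, $W_j=X_jA^{-1}X_j^*$ and $\|x\|_A^2=\langle x,Ax\rangle$. If an update produces $(\theta',A')$, completing the square gives the ridge identity (cf. Zhdanov and Kalnishkan's identity for kernel ridge regression, *Theoret. Comput. Sci.*, 2013)
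$$\|\vartheta-\theta\|_A^2+\|v_j-X_j\vartheta\|^2=\|\vartheta-\theta'\|_{A'}^2+\langle q_j,(I+W_j)^{-1}q_j\rangle .$$
Summing over the set $J$ of update steps yields
$$\sum_{j\in J}\langle q_j,(I+W_j)^{-1}q_j\rangle\le n\lambda\|\vartheta-\theta_0\|^2+\sum_{j\in J}\|v_j-X_j\vartheta\|^2.\tag{B.5}$$
Also $\det A'=\det A\cdot\det(I+W_j)$. By concavity of $\log\det$ and (B.1),
$$\mathbb E\sum_{j\in J}\log(1+\|W_j\|)\le\mathbb E\log\det(I+\Sigma/\lambda)\le\int_\lambda^\infty\mathcal N(t)\frac{dt}t\lesssim\lambda^{-b}.\tag{B.6}$$
In particular, $N_+=\#\{j\in J:\|W_j\|>1\}$ satisfies $\mathbb EN_+\lesssim\lambda^{-b}$. If $\lambda=1/n$, then $A\succeq I$ and $N_+=0$.

**Step 4: the thresholded learners.** Fix $i\le i_*$. Write $t=4^{-i}$, $\tau=\tau_i$, $\lambda=\lambda_i$ and $a=a_i$. Choose $h_1=1_{\{L>\tau\}}h$. Then
$$\|h_1\|^2\le R^2\tau^{s-1},\qquad\langle h_2,Lh_2\rangle\le R^2\tau^s\le R^2Mt .$$
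From $t\ge t_{\min}$ we get $\tau\ge M^{b-1}$ and $\tau\ge n^{-(1-b)/b}$. Treating $s\ge b$ and $s<b$ separately gives
$$\tau^{s-b}n^{b-1}/M\le\mathcal W.\tag{B.7}$$
Lemma B.7 with $x=0$ now shows
$$\lambda\,\mathbb E\|\tilde L_\lambda^{-1/2}\Delta_1\|^2\lesssim\frac{\tau^{s-1}\lambda^{1-b}}M\le\frac{\tau^{s-b}n^{b-1}}M+M^{-1-\alpha}\le2\mathcal W .$$
So the left side of (B.4) is $\lesssim\mathcal W$.

Put $\eta_j=\|\varepsilon_j\|+\|\Delta_2(u_j)\|$. We have $\sigma\le\sqrt t$ and $\|h_2\|/M\le RM^{-r}\le R\sqrt t$. By (B.1) and (C1), $\mathbb P(\eta_j>Cx\sqrt t)\le4e^{-x}$ for $x\ge1$. For large $C_1$, the variable $Z_j=\eta_j^21_{\{\eta_j>a/8\}}$ therefore satisfies $\mathbb EZ_j\lesssim n^{-4}\le\mathcal W$.

Each update with $\|W_j\|\le1$ contributes at least $a^2/8$ to the left side of (B.5). On the right side,
$$\|v_j-X_j\vartheta\|^2\le a^2/32+2Z_j+2\|g(u_j)\|^2 .$$
The terms $a^2/32$ can be absorbed on the left, so
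$$a^2|J|\lesssim a^2N_++n\lambda\|\vartheta-\theta_0\|^2+\sum_{j\le n'}\big(Z_j+\|g(u_j)\|^2\big).$$
If $\tau=1$, then $N_+=0$. Otherwise $t=\tau^s/M$ and $\lambda\ge\tau/n$, so (B.7) gives $a^2\mathbb EN_+/n\lesssim\mathcal W\log^2(2n)$.

Let $d_{ij}=G(u_j)-X_j\theta$ be the error of learner $i$ before step $j$. If $\|d_{ij}\|>a$, then either $j\in J$ or $a^2\le4Z_j$. Hence
$$\frac1{n'}\sum_ja_i^2\,\mathbb P(\|d_{ij}\|>a_i)\lesssim\mathcal W\log^2(2n).\tag{B.8}$$

**Step 5: the last learner.** Take $\lambda=\bar\lambda$, $h_1=h$ and $h_2=0$. Since $\|L^{1-r}h\|\le R$, Lemma B.7 with $x=2-2r$ bounds (B.4) by $C(\mathcal W+\bar\lambda^\alpha/M)\lesssim\mathcal W$.

Write $d_j=d_{i_*+1,j}$. Then $q_j=d_j+\varepsilon_j$ and $v_j-X_j\vartheta=g(u_j)+\varepsilon_j$. Take expectations in (B.5). The cross terms vanish, and $\|W_j(I+W_j)^{-1}\|\le\log(1+\|W_j\|)$. By (B.6),
$$\frac1{n'}\sum_j\mathbb E\langle d_j,(I+W_j)^{-1}d_j\rangle\lesssim\mathcal W+V(\bar\lambda)\lesssim\mathcal W .$$
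We claim that
$$\frac1{n'}\sum_j\mathbb E\min\{\|d_j\|^2,4a_{i_*}^2\}\lesssim\mathcal W\log^2(2n).\tag{B.9}$$
Recall that $a_{i_*}^2\lesssim t_{\min}\log^2(2n)$. If $t_{\min}>\sigma^2$, then $t_{\min}\le\mathcal W$ and the claim is immediate. If $t_{\min}=\sigma^2$, bound the minimum by $2\langle d_j,(I+W_j)^{-1}d_j\rangle+4a_{i_*}^21_{\{\|W_j\|>1\}}$ and use $\mathbb EN_+\lesssim\bar\lambda^{-b}$.

**Step 6: aggregation.** Fix $j$ and $u=u_j$. We have $\|z_{-1}-G(u)\|\le a_{-1}$. Projection onto a ball containing $G(u)$ does not increase the distance to $G(u)$. So $\|z_i-G(u)\|\le a_i$ as long as all learners up to $i$ have met their tolerances.

If $i\le i_*$ is the first index with $\|d_{ij}\|>a_i$, the final error is at most $a_{i-1}+\sum_{l\ge i-1}a_l=6a_i$. If there is no such index, it is at most $\min\{\|d_j\|,2a_{i_*}\}$. Thus
$$\|F_j(u_j)-G(u_j)\|^2\le36\sum_{i=0}^{i_*}a_i^21_{\{\|d_{ij}\|>a_i\}}+\min\{\|d_j\|^2,4a_{i_*}^2\}.$$
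The function $F_j$ is independent of $u_j$, and $i_*\le\log_2M\lesssim\log(2n)$. Jensen's inequality, (B.8) and (B.9) complete the proof. ∎

### B.6 Lower Bounds

**Proposition B.4.** *Let $b>0$ and $\lambda\in(0,1]$. Then $\mathfrak R(n,M,\sigma)$ is at least a constant times each of the following:*

1. *$\lambda^{2r}$, if $\lambda=1/n$ or $\lambda^{2r}\le V(\lambda)$;*
2. *$\lambda^\beta/n$, if $r>1$, $\lambda\ge1/n$, and either $\lambda=1/n$ or $\lambda^\beta/n\le V(\lambda)$;*
3. *$M^{-1-\alpha}$;*
4. *$\lambda^\alpha/M$, if $r>1/2$, $\lambda\ge1/M$ and $\lambda^\alpha/M\le V(\lambda)$;*
5. *$n^{-(1-b)\min\{1,s/b\}}/M$, if $r>1/2$;*
6. *$M^{-s/(1+bs)}/n$, in the window.*

*Items 1 and 2 also hold for estimators that know the kernel.*

*Proof.* **Conventions.** We use $p=1$, finitely many inputs, outputs in one line of $\mathcal V$, and $N(0,\sigma^2)$ noise. A feature is then a random function bounded by one. Unassigned input mass goes to a point where the features and the target vanish. Unassigned feature probability goes to the zero function.

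In each construction, $L$ is dominated by a rank-one operator of bounded norm plus an operator of rank at most $2d$ and norm $\lesssim d^{-1/b}$. Hence
$$\mathcal N(t)\lesssim\min\{1,1/t\}+d\min\{1,d^{-1/b}/t\}\lesssim t^{-b}.$$
It suffices to verify the assumptions up to constants. Since $b>0$, multiplying the features and then the targets by small constants gives the prescribed $c_b,R,Q$.

We use Assouad's method (Tsybakov, 2009, Chapter 2), with problems indexed by $\chi\in\{\pm1\}^D$. Suppose all input laws dominate one measure, with respect to which $f_1,\dots,f_D$ are orthonormal and $\langle G_\chi,f_j\rangle=c_j+\gamma\chi_j$. Call one minus the Hellinger affinity the *deficit*. Suppose that flipping one sign has deficit at most $\frac12\wedge\frac Cn$ for one observation and at most $\frac12\wedge\frac CM$ for one feature.

Neighbouring joint laws then have affinity at least $e^{-4C}$, so $\int dP\wedge dP'\ge e^{-8C}/2$. By Bessel's inequality and $(x-\gamma)^2+(x+\gamma)^2\ge2\gamma^2$, every estimator has average risk $\gtrsim D\gamma^2$. In particular, if the target equals a constant plus $A\chi_j$ at $d$ points of mass $\gtrsim m$, the bound is $dmA^2$.

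If a flip changes the target by $2A$ on a set of mass $m$ and nowhere else, the deficit of one observation is at most $m\min\{1,A^2/\sigma^2\}$. If it also exchanges the masses $m(1\pm\eta)/2$ of two points forming that set, add $m\eta^2$.

Finally, for $0<\eta\le1$ and $\tau\ge2dm$, the equation
$$m(\eta+y)=y(\tau+dm\eta y)\tag{B.10}$$
has a root $y\in[m\eta/\tau,2m\eta/\tau]$, as one sees by comparing the two sides at the endpoints.

**Item 1.** Take $d=\lfloor\lambda^{-b}\rfloor$ points $x_j$ of mass $m=\lambda/4$. The feature is $\sum_j\omega_j1_{x_j}$, with independent uniform signs $\omega_j$. Then $L$ is $m$ times a projection. Let $G=A\sum_j\chi_j1_{x_j}$ with $A^2=\lambda^{2r+b-1}\le1$. We have $\|L^{-r}G\|\lesssim1$ and $dmA^2\asymp\lambda^{2r}$. Either hypothesis makes the deficit at most $1/n$.

**Item 2: uncertain input law.** Keep $d$ and $m$, and let $\eta=(4n\lambda)^{-1/2}$. Set $\tau=2dm$ if $r\le3/2$, and $\tau=1/2$ otherwise. Give the points $(j,\pm)$ masses $m(1\pm\eta\chi_j)/2$, and one more point mass $\tau-dm$. Let $g_0$ be the indicator of all these points, and $g_j=1_{(j,+)}-1_{(j,-)}$.

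The feature is $(g_0+\sum_j\omega_jg_j)/2$ with uniform signs, so $4L=\sum_{j=0}^dg_j\otimes g_j$. For $g=g_0+y\sum_j\chi_jg_j$,
$$4Lg=(\tau+dm\eta y)g_0+m(\eta+y)\sum_j\chi_jg_j .$$
With $y$ from (B.10), $g$ is an eigenvector of $L$ with eigenvalue at least $\tau/4$. Also $\|g\|_\infty\le2$ and $\|g\|^2\le4\tau$. Thus $G=\tau^{r-1/2}g$ satisfies the assumptions. With $A=\tau^{r-1/2}y$,
$$dmA^2\asymp dm^3\eta^2\tau^{2r-3}\asymp\lambda^\beta/n .$$
We have $m\eta^2\le1/n$, and the hypotheses give $m\le1/n$ or $mA^2\lesssim\sigma^2/n$. So the deficit is $\lesssim1/n$.

In items 1 and 2 the feature law does not depend on $\chi$, so knowing it does not help.

**Item 3: unseen features.** Let $m=1/(4M)$. Take $d=1$ if $r\le1/2$, and $d=\lfloor M^b\rfloor$ otherwise. Take $\tau=2dm$ if $r\le1$, and $\tau=1/2$ otherwise. The inputs $(i,z)$ are uniform on $\{1,\dots,2n\}\times\{\pm1\}^d$. For $\chi\in\{\pm1\}^{2n\times d}$ put $g_j(i,z)=\chi_{ij}z_j$. The functions $1,g_1,\dots,g_d$ are orthonormal.

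The feature equals $(1+g_j)/2$ with probability $m$ for each $j$, and $1/2$ with probability $\tau-dm$. With $y$ from (B.10) for $\eta=1$, the function $g=1+y\sum_jg_j$ is an eigenvector of $L$ with eigenvalue at least $\tau/4$, and $\|g\|_\infty\le2$. Take $G=\tau^rg$.

Flipping $\chi_{ij}$ affects only block $i$ and feature $j$, so the deficits are at most $1/(2n)$ and $m$. Use the orthonormal functions equal to $\sqrt{2n}\,z_j$ on block $i$ and zero elsewhere. The resulting bound is $d\tau^{2r}y^2\asymp dm^2\tau^{2r-2}\asymp M^{-1-\alpha}$.

**Items 4 and 5: biased features.** Suppose $1/M\le\tau\le1$, $dm\le1/4$ and $d\le(\tau m)^{-b}$. Put $\eta=(4M\tau)^{-1/2}$. Take a point $o$ of mass $1/2$ and $d$ points $x_j$ of mass $m$. With probability $\tau$, the feature is $1_o+\sum_j\omega_j1_{x_j}$, where the signs $\omega_j$ are independent with means $\eta\chi_j$. The feature deficit is at most $\tau\eta^2=1/(4M)$. We have
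$$L=\tau\,g_0\otimes g_0+\tau(1-\eta^2)\sum_j1_{x_j}\otimes1_{x_j},\qquad g_0=1_o+\eta\sum_j\chi_j1_{x_j}.$$
The function $g=1_o+y\sum_j\chi_j1_{x_j}$ is an eigenvector when
$$\tfrac\eta2+my\big(1+(d-1)\eta^2\big)=y\big(\tfrac12+dm\eta y\big).$$
Comparing the two sides at $\eta$ and $2\eta$ gives a root in $[\eta,2\eta]$, independent of $\chi$. The eigenvalue is at least $\tau/2$. Take $G=\tau^rg$, so that $A^2\asymp\tau^s/M$. We obtain the lower bound $dm\tau^s/M$, provided that $nm\le1$ or $nmA^2\lesssim\sigma^2$.

For item 4, take $d=\lfloor\lambda^{-b}\rfloor$. Choose $(\tau,m)=(\lambda^{1-b},\lambda^b/4)$ if $r\le1$, and $(\tau,m)=(1,\lambda/4)$ otherwise. Then $dmA^2\asymp\lambda^\alpha/M\le V(\lambda)$, which gives $nmA^2\lesssim\sigma^2$.

For item 5, take $m=1/(4n)$ and $d=\lfloor(n/\tau)^b\rfloor$. Choose $\tau=1$ if $s\ge b$, and $\tau=n^{-(1-b)/b}$ if $s<b$. Should the latter be smaller than $1/M$, the claimed quantity is $\tau^s/M\le M^{-1-\alpha}$, and item 3 suffices.

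**Item 6: feature error transferred to unseen inputs.** Let $\mu=M^{-1/(1+bs)}>1/n$ and
$$d=\lfloor\mu^{-b}\rfloor,\qquad m=\mu^b/4,\qquad\tau=\mu^{1-b}/2,\qquad\eta=\mu^{rb}/2 .$$
Then $\tau\eta^2=1/(8M)$ and $d\eta^2\le1$. Use the points and biased features of the preceding construction with these parameters, and add $d$ points $x_j'$ of mass $1/(4n)$. With a further probability $1/2$, let the feature be $\sum_j\omega_jg_j$, with uniform signs and $g_j=\sqrt\tau\,1_{x_j}+1_{x_j'}$. This adds $\frac12\sum_jg_j\otimes g_j$ to $L$, an operator of norm at most $\mu$.

Put $h_1=1_o$, $h_2=\sum_j\chi_j1_{x_j}$ and $w=\frac32+(d-1)\eta^2\in[\frac32,\frac52]$. Direct computation gives these values:

| | at $o$ | at $x_j$ | at $x_j'$ |
|---|---|---|---|
| $Lh_1$ | $\tau/2$ | $\chi_j\tau\eta/2$ | $0$ |
| $Lh_2$ | $dm\tau\eta$ | $\chi_jm\tau w$ | $\chi_jm\sqrt\tau/2$ |

Define $G=\tau^{r-1}L\big(h_1-\frac\eta{2mw}h_2\big)$. Then
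$$G(o)=\tau^r\Big(\frac12-\frac{d\eta^2}{2w}\Big),\qquad G(x_j)=0,\qquad G(x_j')=-\chi_j\frac{\tau^{r-1/2}\eta}{4w}.$$
So $G$ is bounded, and flipping $\chi_j$ changes the labels only at $x_j'$. The deficit of one observation is at most $1/(4n)$.

For the source condition, note that $\|h_l\|\le1$, $\langle h_1,Lh_1\rangle\le\tau$ and $\langle h_2,Lh_2\rangle=dm^2\tau w\le\mu$. Hölder's inequality gives $\|L^{1-r}h_l\|\le\langle h_l,Lh_l\rangle^{1-r}$. Therefore
$$\|L^{-r}G\|\le1+\tau^{r-1}\mu^{1-r}\eta/m\lesssim1 .$$
The lower bound is of order $d\tau^s\eta^2/n\asymp\mu^s/n$. ∎

### B.7 Combining the Error Bounds

*Proof of Theorem 3.5.* The upper bounds follow from Theorem 3.4(ii), applied to gradient descent, and from Proposition B.3.

For the lower bound outside the window, put $\mathcal B=\mathcal E-V$. Let $\lambda$ be the smallest point of $[1/(n\wedge M),1]$ with $V(\lambda)\le\mathcal B(\lambda)$. It exists because $V(1)\le1$, and $\mathcal E_{\min}\le2\mathcal B(\lambda)$. The term $\lambda^{2r}$ dominates $\lambda^\beta/n$ if $r\le1$, and dominates $\lambda^\alpha/M$ if $r\le1/2$. There are three cases.

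- If $\lambda$ is not the left endpoint, then $V(\lambda)=\mathcal B(\lambda)$. Items 1, 2 and 4 of Proposition B.4 give $\mathfrak R\gtrsim\mathcal B(\lambda)$.
- If $\lambda=1/M\ge1/n$, then $\mathcal B(\lambda)\le3M^{-1-\alpha}$, and item 3 applies.
- If $\lambda=1/n>1/M$, items 1 and 2 cover $\lambda^{2r}$ and $\lambda^\beta/n$. For $r\ge1$, item 5 covers $\lambda^\alpha/M$. For $1/2<r<1$, being outside the window means $M\ge n^{1+bs}$, so $\lambda^\alpha/M\le\lambda^{2r}$.

Inside the window, repeat the argument on $[1/M,1]$ with $\mathcal B=\lambda^{2r}+\lambda^\alpha/M$. Items 1, 3 and 4 give the minimum in (3.1). Items 5 and 6 give the other two terms. ∎

*Proof of Corollary 3.6.* By definition, $V(\lambda_*)\le\mathcal R_*$, with equality if $\lambda_*>1/n$. Also $\mathcal R_*\le\lambda_*^{1+\alpha}$, so $M\ge M_*$ implies $\lambda_*\ge1/M$ and $\mathcal E(\lambda_*)\le4\mathcal R_*$. This proves (a). Items 1 and 2 at $\lambda_*$ prove (b).

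For (c), put $T=M_*/M$. If $r\le1/2$, item 3 gives $\mathfrak R\gtrsim M^{-2r}=T^{2r}\mathcal R_*$. Let $r>1/2$. If $\lambda_*>1/n$, then for every $\lambda=x\lambda_*$,
$$\lambda^\alpha/M+V(\lambda)=(Tx^\alpha+x^{-b})\mathcal R_*\ge T^{b/(\alpha+b)}\mathcal R_* ,$$
which bounds both $\mathcal E_{\min}$ and $\mathcal W$ from below. If $\lambda_*=1/n$, then outside the window $\mathcal E_{\min}\ge n^{-\alpha}/M=T\mathcal R_*$. Inside it, the second term of (3.1) equals $T^{s/(1+bs)}\mathcal R_*$. ∎

### B.8 Technical Inequalities

The interpolation in Lemmas B.5 and B.7 develops an idea used by Rudi and Rosasco (2017) for $1/2\le r\le1$.

**Lemma B.5.** *Let $A,B$ be positive and invertible, with norms at most $2$. Put $x=\|A^{-1/2}(B-A)B^{-1/2}\|$ and $y=\|A^{-1/2}(B-A)\|$. For $q>1/2$ and $\bar q=q\wedge1$,*
$$\|A^{-1/2}(B^q-A^q)\|+\|A^{-1/2}(B-A)B^{\bar q-1}\|\le C_q\,x^{2-2\bar q}y^{2\bar q-1}.$$

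*Proof.* Assume $A\ne B$. For $0<q<1$ and $c_q=\sin(\pi q)/\pi$,
$$B^{q-1}=c_q\int_0^\infty t^{q-1}B_t^{-1}dt,\qquad B^q-A^q=c_q\int_0^\infty t^qA_t^{-1}(B-A)B_t^{-1}dt .$$
We have $\|A^{-1/2}(B-A)B_t^{-1}\|\le\min\{xt^{-1/2},yt^{-1}\}$. For $1/2<q<1$, both norms in the lemma are therefore at most $c_q\int t^{q-1}\min\{xt^{-1/2},yt^{-1}\}\,dt$. Splitting at $t=(y/x)^2$ proves the claim.

For $q\ge1$ the second norm is $y$, and so is the first when $q=1$. For $q>1$ use
$$B^q-A^q=(B-A)B^{q-1}+A(B^{q-1}-A^{q-1}).$$
If $1<q<2$, the integral formula gives $\|A^{1/2}(B^{q-1}-A^{q-1})\|\le c_{q-1}y\int t^{q-2}\frac2{2+t}dt\le C_qy$. For $q\ge2$, the same identity gives the claim by induction. ∎

The exchangeability step in the next proof follows Mourtada and Rosasco (2022). We combine it with a splitting argument, because the vector depends on the sample.

**Lemma B.6.** *Let $(\xi_j,w_j)_{j\le N}$ be i.i.d., where $0\preceq\xi_j\preceq I$ and $w_j$ is a centred, square-integrable vector. Let $B=\mathbb E\xi_1$, and let $\hat B,\bar w$ be the sample means. If $\zeta$ is admissible for some $\lambda\ge1/N$ and $\mu=|\zeta|$, then*
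$$\mathbb E\|\hat B_\mu^{-1/2}\bar w\|^2+\mathbb E\|B_\mu^{1/2}(\hat B+\zeta)^{-1}\bar w\|^2\le\frac{C_\varkappa}N\,\mathbb E\|B_\mu^{-1/2}w_1\|^2 .$$

*Proof.* If $N\le3$, then $\mu\asymp1$ and the claim is immediate. Otherwise partition the indices into two sets $J,J'$ of size at least $N/3$. By symmetry, it suffices to treat $z=\frac1N\sum_{j\in J'}w_j$ in place of $\bar w$. Since $\mathbb E\|B_\mu^{-1/2}z\|^2\le\frac1N\mathbb E\|B_\mu^{-1/2}w_1\|^2$, we may condition on the variables indexed by $J'$ and bound both terms by $C\|B_\mu^{-1/2}z\|^2$.

Let $B'$ be the mean of the $\xi_j$ over $J$, so that $\hat B_\mu\succeq B'_\mu/3$. Put $h=B_\mu^{-1}z$ and $f=(B-B')h$. Then $z=B'_\mu h+f$, $\mathbb Ef=0$ and $\mathbb E\|f\|^2\le\langle h,Bh\rangle/|J|$. Expanding the square gives
$$\mathbb E\langle z,(B'_\mu)^{-1}z\rangle\le\langle h,B_\mu h\rangle+\frac{\mathbb E\|f\|^2}\mu\le(1+3\varkappa)\|B_\mu^{-1/2}z\|^2 .$$
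This bounds the first term. It also bounds $\mu\,\mathbb E\|y\|^2$, where $y=(\hat B+\zeta)^{-1}z$.

It remains to bound $\mathbb E\|B^{1/2}y\|^2$. Add an independent copy $\xi_0$, and put $B^+=\hat B+\xi_0/N$ and $y^+=(B^++\zeta)^{-1}z$. Note that $\|B^+\|\le5/4$. From $y=y^++(\hat B+\zeta)^{-1}\xi_0y^+/N$ we get $\|\xi_0^{1/2}y\|\le(1+\varkappa^2)\|\xi_0^{1/2}y^+\|$. Since $y^+$ is symmetric in $(\xi_j)_{j\in J\cup\{0\}}$,
$$\mathbb E\|B^{1/2}y\|^2=\mathbb E\|\xi_0^{1/2}y\|^2\lesssim\mathbb E\langle y^+,\xi_0y^+\rangle\le3\,\mathbb E\langle y^+,B^+y^+\rangle\le3\varkappa^2\,\mathbb E\langle z,\hat B_\mu^{-1}z\rangle .$$
The last expectation was bounded above. ∎

**Lemma B.7.** *For deterministic $h$, $x\in[0,1]$ and $1/M\lesssim\mu\lesssim1$,*
$$\mu\,\mathbb E\|\tilde L_\mu^{-1/2}(L-\tilde L)h\|^2\lesssim\frac{\mu^{(1-b)(1-x)}}M\|L^{x/2}h\|^2 .$$

*Proof.* By Lemma B.6, the left side is $\lesssim\mu\langle h,Wh\rangle/M$, where $W=\mathbb E[\xi_\omega L_\mu^{-1}\xi_\omega]$. We have $W\preceq L/\mu$ and $\operatorname{tr}W\le k:=c_b\mu^{-b}$. Löwner–Heinz gives $W/k\preceq(W/k)^x\preceq(L/(\mu k))^x$, which proves the claim. ∎

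### B.9 Concentration Inequalities

We use two published inequalities for the mean of $N$ i.i.d. variables.

**(C1)** (Pinelis and Sakhanenko, 1986.) Let $w$ be Hilbert-valued with $\mathbb E\|w-\mathbb Ew\|^l\le\frac12l!\,v^2B^{l-2}$ for all $l\ge2$. With probability at least $1-2e^{-x}$,
$$\|\bar w-\mathbb Ew\|\le v\sqrt{2x/N}+2Bx/N .$$
The hypothesis holds if $\|w\|\le B$ and $\mathbb E\|w\|^2\le v^2$.

**(C2)** (Tropp, 2015; Minsker, 2017.) Let $Y$ be a centred self-adjoint Hilbert–Schmidt operator with $\|Y\|\le B$ and $\mathbb EY^2\preceq\Gamma$, where $\Gamma$ is trace class. For an absolute constant $C$, with probability at least $1-\delta$,
$$\|\bar Y\|\le C\big(\sqrt{\|\Gamma\|x/N}+Bx/N\big),\qquad x=\log\frac{2\operatorname{tr}\Gamma}{\delta\|\Gamma\|}.$$

**Lemma B.8.** *Let $\xi_1,\dots,\xi_N$ be i.i.d. positive operators of trace at most one, with mean $B$ and sample mean $\hat B$. Suppose that $1/n\le\lambda\le1$, $N\lambda\ge C_0\ell$ and $\operatorname{tr}(BB_\lambda^{-1})\lesssim\lambda^{-b}$. With probability at least $1-\delta/4$,*
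$$\tfrac12B_\lambda\preceq\hat B_\lambda\preceq\tfrac32B_\lambda,\qquad\operatorname{tr}(\hat B\hat B_\lambda^{-1})\lesssim\lambda^{-b},$$
*and, for every $q>1/2$, with a constant depending also on $q$,*
$$\|\hat B_\lambda^{-1/2}(B_\lambda^q-\hat B_\lambda^q)\|^2+\|\hat B_\lambda^{-1/2}(B-\hat B)B_\lambda^{q\wedge1-1}\|^2\lesssim\frac{\ell\lambda^{a(q)-1}}N.\tag{B.11}$$

*Proof.* Apply (C2) to $Y=B_\lambda^{-1/2}(\xi-B)B_\lambda^{-1/2}$, which has norm at most $1/\lambda$. Take $\Gamma=\lambda^{-1}(BB_\lambda^{-1}+P)$, where $P$ is any rank-one projection. Then $\|\Gamma\|\le2/\lambda$ and $\operatorname{tr}\Gamma/\|\Gamma\|\le1+n$. Hence
$$\|B_\lambda^{-1/2}(\hat B-B)B_\lambda^{-1/2}\|^2\le C\ell/(N\lambda).$$
For large $C_0$ this is at most $1/4$, which gives the operator inequalities.

The scalars $\operatorname{tr}(\xi B_\lambda^{-1})$ lie in $[0,1/\lambda]$ and have mean $\lesssim\lambda^{-b}$. So (C1) and $\hat B_\lambda^{-1}\preceq2B_\lambda^{-1}$ give the trace bound.

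The operators $B_\lambda^{-1/2}\xi$ have Hilbert–Schmidt norm at most $\lambda^{-1/2}$ and second moment $\lesssim\lambda^{-b}$. Thus (C1) gives $\|B_\lambda^{-1/2}(\hat B-B)\|^2\lesssim\ell\lambda^{-b}/N$.

Allow failure probability $\delta/12$ in each of these three applications. Lemma B.5, applied to $\hat B_\lambda$ and $B_\lambda$, now yields (B.11), since $-(2-2\bar q)-b(2\bar q-1)=a(q)-1$. ∎
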